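\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sample Amplification of Markov Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample amplifier turns $n$ observations from an unknown source into $n+m$ observations that look genuine even to a verifier who knows the source. For independent samples from a distribution with $d$ outcomes, about $n/\sqrt d$ observations can be added. We study amplification of a single trajectory of an unknown Markov chain with $k$ states, where counting parameters suggests that $n/k$ steps can be added. We show that rapidly mixing chains obey this law once $n$ exceeds $k^{3/2}$, up to logarithmic factors, and that the law fails below that length. For chains with a singular value gap whose consecutive states have $\chi^2$-information below $\sqrt k$, we determine the optimal total variation error for all $n$ and $m$. It is
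\[
\min\bigl\{1,\;m\,(k/n+k^{5/2}/n^2)\bigr\},
\]
up to factors polynomial in the mixing parameter and $\log n$. Amplification thus begins at length $k^{5/4}$, whereas learning begins at length $k^2$. Our amplifier edits the lists of successors of the states along a random cycle of insertions and deletions, and then rebuilds the trajectory. We also show that without a bound on the mixing time, at most $O(n/k^{7/6})$ steps can be added, however long the trajectory is.
\end{abstract}

\section{Introduction}

Producing more data can be easier than learning the source of the data. Axelrod, Garg, Sharan, and Valiant~\cite{agsv} made this precise by introducing \emph{sample amplification}: given $n$ samples, output $n+m$ samples whose joint law is close in total variation to that of $n+m$ genuine ones. For distributions on $d$ points, and for Gaussians with an unknown $d$-dimensional mean, the largest possible $m$ has order $n/\sqrt d$. They asked for tight bounds for other natural classes. Axelrod, Garg, Han, Sharan, and Valiant~\cite{aghsv} found the same square-root law for many exponential families and product models.

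These results concern independent samples, and independence is essential to their methods. An invented sample can be hidden by shuffling it among the real ones. A trajectory of a Markov chain cannot be shuffled freely, because every transition must start where the previous one ended. The direct alternative is to learn the chain and simulate further steps. With $k$ states this needs $n$ of order $k^2$, and it adds about $n/k^2$ steps. To the best of our knowledge, it was not known whether a trajectory can be amplified before the chain can be learned, nor whether the square-root law holds for trajectories.

We answer both questions using an idea from the fairness monitors of Henzinger, Karimi, Kueffner, and Mallik~\cite{hkkm}. They treat the successors of each state as an i.i.d.\ list, which may be rearranged without changing its law. They estimate a product of transition probabilities without bias by giving each factor its own entries of these lists. We use such products to select a random cycle of edits, and we hide each edit in the list of its state. If the edited lists still look i.i.d., then the longer trajectory that they generate looks genuine.

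Our contributions are the following. In this summary we ignore factors polynomial in the mixing parameter and $\log n$.
\begin{enumerate}
\item \textbf{Amplification without learning:} For all mixing chains and $n\ge k^{3/2}$, one can add $n/k$ steps, and no more.
\item \textbf{Failure of the square-root law:} For $n\le k^{3/2}$, one cannot add more than $n^2/k^{5/2}$ steps, even for chains that mix exactly in two steps. In particular, not even one step can be added below length $k^{5/4}$.
\item \textbf{A matching amplifier for short trajectories:} The rate $n^2/k^{5/2}$ is attained for chains with a singular value gap and $\chi^2$-information below $\sqrt k$. For this class we obtain the optimal error for all $n$ and $m$.
\item \textbf{Necessity of mixing:} Without a bound on the mixing time, the square-root law fails for arbitrarily long trajectories.
\end{enumerate}
For mixing chains outside the class in Item~3, we do not determine the optimal rate in the window $k^{5/4}<n<k^{3/2}$.

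\subsection{Motivating Examples}

\noindent\textbf{Lengthening a path:} Consider the path $1\,2\,3\,1\,3\,1$. Delete the transition $1\to3$, and insert second copies of $1\to2$ and $2\to3$. The result $1\,2\,3\,1\,2\,3\,1$ is one step longer, has the same endpoints, and uses only transitions that are known to be possible. Our amplifier performs a longer, randomized version of this exchange.

\smallskip\noindent\textbf{What a verifier can notice:} Suppose that each state has about $k/2$ possible successors, unknown to the amplifier. An unseen transition may be impossible, so the amplifier must reuse transitions. In the exchange above, two repeated transitions meet head to tail. We will see that this is essentially unavoidable. A genuine trajectory has about $n^2/k^2$ repeated transitions, but only about $n^4/k^5$ such meetings. New meetings can hide only within the fluctuations of this count, which have order $n^2/k^{5/2}$.

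\subsection{Related Work}

The optimal amplification error is Le Cam's deficiency between the experiments with $n$ and $n+m$ observations. It was studied for independent data by Le Cam~\cite{lecam} and Mammen~\cite{mammen}. The closest works to ours are~\cite{agsv,aghsv}. We borrow two ideas from them: hiding a copied observation at a random position, and proving lower bounds by punishing guesses outside the observed support. We know of no earlier treatment of the Markov case of their question.

Learning a chain from one trajectory was studied by Wolfer and Kontorovich~\cite{wk}, and predicting its next state by Han, Jana, and Wu~\cite{hjw}. Both tasks need at least order $k^2$ steps. Daskalakis, Dikkala, and Gravin~\cite{ddg} used the successors of each state to reduce identity testing of chains to testing with independent samples.

The representation of a chain by independent lists is classical~\cite{billingsley}, and it underlies Wilson's cycle popping~\cite{wilson}. Rebuilding a path from lists with fixed last exits is the argument of van Aardenne-Ehrenfest and de Bruijn~\cite{best}. Kandel et al.~\cite{kandel} use it to shuffle a sequence while preserving its transition counts. Alternating insertions and deletions are the standard moves on contingency tables with fixed margins~\cite{ds}. These shuffles and moves preserve the sample size, whereas we must increase it and control the resulting law. The statistic in our main lower bound is a relaxation of the directed Chinese postman problem~\cite{ej}.

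\section{Preliminaries}

\subsection{Basic Notation}

We write $[k]=\{1,\dots,k\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\circ$ is the entrywise product, and $\preceq$ is the positive semidefinite order. A directed edge $(x,y)$ has \emph{tail} $x$ and \emph{head} $y$. The \emph{imbalance} of a vertex in a directed multigraph is its out-degree minus its in-degree.

We use the Efron--Stein inequality in the following form~\cite[Theorem~3.1]{blm}. If $Y$ is a square-integrable function of independent variables, and $Y^{(i)}$ is obtained by resampling the $i$-th variable, then $\Var Y\le\sum_i\E(Y-Y^{(i)})_+^2$.

\subsection{Markov Chains}

\paragraph{Mixing.} Let $\cM(k,\tau)$ be the set of transition matrices $P$ on $[k]$ with mixing time at most the integer $\tau$. That is, $P$ has a stationary law $\pi$, and every row of $P^\tau$ is within $1/4$ of $\pi$ in total variation. Every row of $P^{j\tau}$ is then within $2^{-j}$ of $\pi$~\cite[Section~4.5]{lp}. We do not assume reversibility or a lower bound on $\pi$.

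\paragraph{Diffuse chains.} On the support of $\pi$, define
\[
S(x,y)=\sqrt{\pi(x)/\pi(y)}\,P(x,y).
\]
Both $S$ and $S^\top$ are contractions that fix the unit vector $\sqrt\pi$. For $1\le B\le k$, let $\cM(k,\tau,B)$ consist of the chains in $\cM(k,\tau)$ with
\[
\|S-\sqrt\pi\sqrt\pi^\top\|\le1-1/\tau
\qquad\text{and}\qquad \|S\|_F^2\le B.
\]
The first condition is a singular value gap. For reversible chains it follows from mixing, after changing $\tau$ by a constant factor. The quantity $\|S\|_F^2-1$ is the $\chi^2$-information between consecutive states. The second condition always holds with $B=k$, and it holds whenever $P(x,y)\le B\pi(y)$ for all $x,y$.

\subsection{Successor Lists}

Give each state $x$ an infinite list of independent draws from $P(x,\cdot)$, independently across states. A walk that always moves to the first unread entry in the list of its current state is a Markov chain with matrix $P$. A finite path reveals a prefix of each list. We call these prefixes the \emph{lists of the path}, and we regard an entry $y$ in the list of $x$ as an edge $(x,y)$.

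\section{Amplifying a Trajectory}

\begin{definition}[Amplification error]
An $(n,m)$-amplifier is a randomized map from $[k]^{n+1}$ to $[k]^{n+m+1}$. Its error on a chain is the total variation distance between the law of its output on $X_0,\dots,X_n$ and the law of $X_0,\dots,X_{n+m}$. For a class $\cM$, let $\eps(\cM;n,m)$ be the infimum over amplifiers of the largest error over all $P\in\cM$ and all initial laws.
\end{definition}

\begin{problem}\label{prob:main}
Determine $\eps(\cM;n,m)$ for classes of mixing chains on $k$ states.
\end{problem}

Throughout, $n\ge2$, and $\ell$ is the least odd integer with $\ell\ge C_0\tau\log^2n$, where $C_0$ is a sufficiently large absolute constant. We put
\[
\eta=\frac kn+\frac{k^{5/2}}{n^2}.
\]

\begin{theorem}[Optimal amplification error]\label{thm:main}
Let $\tau\ge8$, let $m\ge1$, and let $k$ exceed an absolute constant. Then
\[
c\min\{1,m\eta\}\le\eps(\cM;n,m)\le C\ell^{14}\min\{1,m\eta\}
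\]
in each of the following cases:
\begin{enumerate}
\item $\cM=\cM(k,\tau)$ and $n\ge\ell^7k^{3/2}$;
\item $\cM=\cM(k,\tau,B)$ with $2\le B\le k$, and $n\ge\ell^7k\sqrt B$;
\item $\cM=\cM(k,\tau,B)$ with $2\le B\le\sqrt k$, and $n$ is arbitrary.
\end{enumerate}
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:upper}, and the lower bounds from Theorem~\ref{thm:lower}. In the third case, if $n<\ell^7k\sqrt B$, then $\eta\ge\ell^{-14}$ and the upper bound is trivial. We have not optimized the powers of $\ell$.

\section{Amplifiers for Mixing Chains}

In this section we construct one amplifier that works in two settings. The settings differ in a cyclic pattern of signs $o_1,\dots,o_\ell$, where $+$ stands for an insertion and $-$ for a deletion.

\begin{assumption}\label{ass}
We have $n\ge\ell^7k\sqrt B$, and one of the following holds.
\begin{itemize}
\item[(a)] $P\in\cM(k,\tau)$, $B=k$, and all signs are $+$.
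\item[(b)] $P\in\cM(k,\tau,B)$, and the pattern is one $+$ followed by $(\ell-1)/2$ copies of $+-$.
\end{itemize}
\end{assumption}

In both patterns insertions outnumber deletions. In pattern~(b), exactly one pair of cyclically adjacent positions carries two insertions.

\subsection{Key Idea}

\paragraph{Cycles of edits.} A \emph{cycle} is a sequence of states $\vec x=(x_1,\dots,x_\ell)$, not necessarily distinct, with $x_{\ell+1}=x_1$. Its $s$-th edge is
\[
e_s=(x_s,x_{s+1})\ \text{ if }o_s=+,\qquad
e_s=(x_{s+1},x_s)\ \text{ if }o_s=-.
\]
Inserting the $+$ edges and deleting the $-$ edges increases the number of edges and leaves all imbalances unchanged. We will show that the edited lists therefore describe a longer path.

\paragraph{Separate visits for separate factors.} We select a cycle with probability proportional to a product of estimated transition probabilities. Following~\cite{hkkm}, each factor uses its own entries of the lists, so the factors are independent even if the cycle revisits a state. We call each reserved group of entries a \emph{cell}. Cells have random lengths, which conceals the fact that an edit changes a length by one.

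\paragraph{Cells.} A cell with symbol law $p$ and scale $\lambda$ is a word of $J$ independent draws from $p$, where
\[
\prob(J=j)=\omega(j)=\binom{j+2}{2}(1-\rho)^3\rho^j,
\qquad \rho=\frac{\lambda}{1+\lambda}.
\]
Thus $J$ is a sum of three independent geometric variables with mean $\lambda$. The \emph{estimate} of the cell is
\[
F(y)=\frac{\text{number of occurrences of }y}{\rho\,(J+2)}.
\]

\subsection{Amplification Algorithm}

Algorithm~\ref{alg} adds one step to a trajectory of any length $n'\ge n$. Its parameters are
\[
t=\lfloor n/2\rfloor,\qquad M=\frac n{\ell^2},\qquad
L=\min\Bigl\{\frac{M}{k\ell^3},\;k\ell^2\Bigr\}.
\]
Assumption~\ref{ass} gives $L\ge\ell^2\sqrt B$. When the algorithm fails, it returns an arbitrary path.

\begin{algorithm}[ht]
\caption{Adding one step to $X_0,\dots,X_{n'}$}\label{alg}
\begin{algorithmic}[1]
\State Let $\mu$ be the empirical law of $X_0,\dots,X_{t-1}$, and let $V=\{x:\mu(x)\ge2L/M\}$.
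\State Form the lists of the path $X_t,\dots,X_{n'}$.
\State For each $x\in V$, cut $2\ell$ consecutive cells of scale $\lambda_x=2M\mu(x)$ from the front of its list, using independent lengths. Fail unless at least one entry remains.\label{line:cut}
\State Assign to each $s\in[\ell]$ and $x\in V$ one \emph{main} cell and one \emph{spare} cell. Denote their estimates by $F_s(x,\cdot)$ and $F'_s(x,\cdot)$.
\State For $\vec x\in V^\ell$, put
\[
w(\vec x)=\prod_{s=1}^\ell F_s(e_s)\prod_{s:\,o_s=-}\frac{\mu(x_{s+1})}{\mu(x_s)},
\qquad Z=\sum_{\vec x}w(\vec x).
\]
Fail if $Z=0$. Otherwise draw $\vec x$ with probability $w(\vec x)/Z$.
\State For each $s$, write $e_s=(x,y)$. If $o_s=+$, insert $y$ at a uniform position in the spare cell of $(s,x)$. If $o_s=-$, delete a uniform occurrence of $y$ from the main cell of $(s,x)$.
\State Output $X_0,\dots,X_t$, followed by $n'+1-t$ steps of the walk on the edited lists.
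\end{algorithmic}
\end{algorithm}

The sum $Z$ is the trace of a product of $\ell$ matrices. Hence the cycle can be sampled one state at a time with polynomially many arithmetic operations.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} has error at most $C\ell^8\eta$ for every $n'\ge n$ and every initial law. Applying it $m$ times gives an $(n,m)$-amplifier with error at most $C\ell^8m\eta$.
\end{theorem}

\subsection{Proofs of Correctness}

We first show that the edited lists describe a path. We then compute how an edit changes the law of a cell, which reduces the error to two variances. Bounding these variances is the main step.

\paragraph{Rebuilding the path.} The following is the last-exit argument of~\cite{best}.

\begin{lemma}\label{lem:euler}
Edit the lists of a path from $u$ to $v$ so that all imbalances are unchanged, empty lists stay empty, and the last entry of each nonempty list stays last. Then the walk from $u$ on the edited lists reads every entry.
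\end{lemma}
\begin{proof}
Run the walk until it reaches a state whose list is exhausted. The imbalance of $x$ is $\one\{x=u\}-\one\{x=v\}$, so this state is $v$. The unread edges therefore form a multigraph in which every imbalance is zero.

Suppose that $x$ has an unread entry. Then its last entry $y$ is unread. So $y$ has an unread incoming edge, and hence an unread entry of its own. Following last entries from $x$ eventually leads to $v$, because the times of the last visits in the original path increase along the way. Thus $v$ has an unread entry, a contradiction.
\end{proof}

\paragraph{Editing one cell.} Quotients by $p(y)$ are taken to be zero outside the support of $p$.

\begin{lemma}\label{lem:cell}
Let $U$ be a cell with symbol law $p$, scale $\lambda\ge2$, and estimate $F$. Let $U^{+y}$ result from inserting $y$ at a uniform position, and $U^{-y}$ from deleting a uniform occurrence of $y$, if there is one. For every bounded $\phi$ and every $y$ with $p(y)>0$,
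\begin{equation}\label{eq:palm}
\E\phi(U^{+y})=\E\Bigl[\frac{F(y)}{p(y)}\phi(U)\Bigr],
\qquad
\E[F(y)\phi(U^{-y})]=p(y)\,\E\phi(U).
\end{equation}
Let $F'$ be an independent copy of $F$, and let $H=FF'/p$ entrywise. Then $\E F=\E H=p$. With $\Gamma=\diag(p)-pp^\top$,
\begin{gather}
\Cov F,\ \Cov H\ \preceq\ \Gamma/\lambda+3I/\lambda^2,\label{eq:cov1}\\
\Cov F\preceq\diag(p)/\lambda,\qquad
\Cov H\preceq2\diag(p)/\lambda+I/\lambda^2.\label{eq:cov2}
\end{gather}
\end{lemma}
\begin{proof}
For a word $u$, let $p^u$ be the product of the probabilities of its symbols. For $j\ge1$ we have
\[
\frac{\omega(j-1)}{j}=\frac{\omega(j)}{\rho(j+2)}.
\]
Insertion produces a given word $v$ of length $j$ with $r$ occurrences of $y$ with probability $\omega(j-1)(r/j)p^v/p(y)$. Deletion, weighted by $F(y)$, gives a word $u$ of length $j-1$ the mass $j\omega(j)p^up(y)/(\rho(j+2))$. This proves~\eqref{eq:palm}. Taking $\phi=1$ gives $\E F=p$, and hence $\E H=p$.

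Summing $\E F=p$ over $y$ gives $\E[J/(J+2)]=\rho$, so $\E[1/(J+2)]=(1-\rho)/2$. Direct summation gives $\E[1/((J+1)(J+2))]=(1-\rho)^2/2$. By conditioning on $J$, we find $\Sigma:=\Cov F=a\Gamma+b\,pp^\top$, where
\[
a=\E\frac{J}{\rho^2(J+2)^2}=\frac1\rho\,\E\frac1{J+3}\le\frac1{2\lambda},
\qquad
b=\frac4{\rho^2}\Var\frac1{J+2}\le\frac1{\lambda^2}.
\]
Both $\Gamma$ and $pp^\top$ are at most $\diag(p)$, so $\Sigma\preceq\diag(p)/\lambda$. By independence,
\[
\Cov H=2\Sigma+\diag(p)^{-1}(\Sigma\circ\Sigma)\diag(p)^{-1}.
\]
By the Schur product theorem, the last term is at most $I/\lambda^2$. This gives~\eqref{eq:cov2}. Using also $pp^\top\preceq I$ gives~\eqref{eq:cov1}.
\end{proof}

\paragraph{Consequences of mixing.} Put $h=12\tau\lceil\log_2n\rceil$. Let $S_s=S$ if $o_s=+$, and $S_s=S^\top$ otherwise. Every product $K$ of at least $h$ cyclically consecutive matrices $S_s$ satisfies
\begin{equation}\label{eq:long}
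\|K-\sqrt\pi\sqrt\pi^\top\|\le n^{-5}.
\end{equation}
In setting~(b) this follows from the singular value gap. In setting~(a), the operator $P^h-\one\pi^\top$ has norm at most $2n^{-12}$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. By interpolation, its norm on $L^2(\pi)$ is at most $2n^{-6}$.

\begin{lemma}\label{lem:pilot}
Let $\beta=5kL/M$. With probability at least $1-n^{-2}$, the prefix $X_0,\dots,X_t$ is \emph{good}, meaning that:
\begin{enumerate}
\item every $x\in V$ satisfies $L\le M\pi(x)\le\lambda_x\le4M\pi(x)$;
\item each of the functions $d=\one_V$, $d=\one_V\mu/\pi$, and $d=\one_V\pi/\mu$ satisfies
\[
0\le d\le1+2/\ell,\qquad \sum_x\pi(x)(d(x)-1)^2\le\beta.
\]
\end{enumerate}
Moreover, Line~\ref{line:cut} fails with probability at most $3n^{-2}$.
\end{lemma}
\begin{proof}
Fix a window of $r\in[n/3,n]$ consecutive times, and split it into residue classes modulo $h$. After its first element is dropped, each class is within $n^{-11}$ in total variation of an i.i.d.\ sample from $\pi$. Apply Bernstein's inequality to each class and each state, noting that $h,k\le n$. With probability at least $1-n^{-2}$, all visit counts $N(x)$ in the window satisfy
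\begin{equation}\label{eq:counts}
|N(x)-r\pi(x)|\le C\bigl(\sqrt{hr\pi(x)\log n}+h\log n\bigr)\le\sqrt{\ell r\pi(x)}+\ell.
\end{equation}

Apply this to the first $t$ times. Since $tL/M\ge\ell^4/3$, it gives $\pi(x)\ge L/M$ on $V$ and $\pi(x)\le4L/M$ outside $V$. On $V$ it also gives
\[
|\mu(x)/\pi(x)-1|\le2\sqrt{\ell/(t\pi(x))}\le1/\ell.
\]
The states outside $V$ contribute at most $4kL/M$ to the sum in the second claim. Those in $V$ contribute at most $16k\ell/t\le kL/M$. Both claims follow.

Next apply~\eqref{eq:counts} to the times $t,\dots,n-1$. It shows that the list of each $x\in V$ has at least $n\pi(x)/4$ entries. The total length of its cells is a sum of $6\ell$ independent geometric variables $G$ with mean $\lambda_x$, and $\E e^{G/(4\lambda_x)}\le3/2$. Except with probability $e^{-\ell}$, this total is at most
\[
24\ell\lambda_x\le96n\pi(x)/\ell<n\pi(x)/4.
\]
A union bound finishes the proof.
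\end{proof}

\paragraph{The law of the edited cells.} Fix a good prefix, and generate the rest of the trajectory from infinite lists. For the analysis we cut the cells from these infinite lists. The cells are then independent of each other and of the remainders of the lists. Define
\[
R=\sum_{\vec x\in V^\ell}\ \prod_{s:\,o_s=+}\frac{F_s(e_s)F'_s(e_s)}{P(e_s)}
\prod_{s:\,o_s=-}P(e_s)\frac{\mu(x_{s+1})}{\mu(x_s)}.
\]
Different positions of a cycle use different cells. We may therefore apply~\eqref{eq:palm} to each edit separately. For every bounded $\phi$, this gives
\begin{equation}\label{eq:change}
\E\sum_{\vec x}w(\vec x)\,\phi(\text{cells edited along }\vec x)=\E[R\,\phi(\text{cells})].
\end{equation}
In particular, $Z$ and $R$ have the same mean $z$. If the algorithm divided the weights by $z$ instead of $Z$, the edited cells would have density $R/z$ with respect to the unedited ones. We now show that both $Z$ and $R$ concentrate.

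\begin{lemma}\label{lem:var}
For every good prefix, $z\ge1/2$ and $\Var Z+\Var R\le C\ell^{16}\eta^2$.
\end{lemma}
\begin{proof}
Let $T$ be $Z$ or $R$. For $T=Z$, put $G_s=F_s$. For $T=R$, put $G_s=F_sF'_s/P$ at insertions and $G_s=P$ at deletions. The matrices $G_s$ are independent, have independent rows, and have mean $P$. Write $\dot G_s(x,y)=\sqrt{\pi(x)/\pi(y)}\,G_s(x,y)$. The factors $\sqrt{\pi(x_{s+1})/\pi(x_s)}$ multiply to one around a cycle, so
\[
T=\sum_{\vec x\in V^\ell}\prod_{s=1}^\ell d_s(x_s)\,\dot G_s(e_s),
\]
where each $d_s$ is one of the three functions in Lemma~\ref{lem:pilot}. Note that $\prod_sd_s(x_s)\le e^2$.

Substitute $G_s=P+(G_s-P)$ and expand. Let $T_A$ be the term with centered factors at the positions in $A\subseteq[\ell]$. These terms are orthogonal, so $\Var T=\sum_{A\ne\emptyset}\E T_A^2$. Since $\pi\ge1/n$ on $V$, every product $K$ as in~\eqref{eq:long} satisfies
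\begin{equation}\label{eq:entry}
K(x,y)\le2\sqrt{\pi(x)\pi(y)}\qquad(x,y\in V).
\end{equation}

\smallskip\noindent\textbf{One centered factor.} Fix $s$. For $x,y\in V$, define $\psi(x,y)$ by
\[
\sqrt{\pi(x)\pi(y)}\,\psi(x,y)=\sum_{\vec x:\,e_s=(x,y)}\ \prod_{r\ne s}S(e_r)\prod_rd_r(x_r).
\]
The sum may be taken over all cycles in the support of $\pi$, because $d_r$ vanishes outside $V$. Set $\psi=0$ outside $V\times V$. Then $0\le\psi\le2e^2$ by~\eqref{eq:entry}, and
\[
z=\sum_{x,y}\pi(x)P(x,y)\psi(x,y),\qquad
T_{\{s\}}=\sum_{x,y\in V}\pi(x)\psi(x,y)(G_s-P)(x,y).
\]
Let $\|\cdot\|_*$ be the $L^2$ norm for the law $\pi(x)P(x,y)$, both of whose marginals are $\pi$. We claim that
\begin{equation}\label{eq:psi}
\|\psi-1\|_*\le C\ell\sqrt\beta.
\end{equation}

The pairs outside $V\times V$ have mass at most $2\beta$. On $V\times V$, replacing $\prod_rd_r(x_r)$ by $1$ would make $\psi$ equal to $1$ up to $n^{-4}$, by~\eqref{eq:long}. To bound the effect of this replacement, use
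\[
\Bigl|\prod_rd_r(x_r)-1\Bigr|\le e^2\sum_r|d_r(x_r)-1|.
\]
Up to the factor $e^2$ and an exchange of $x$ and $y$, the $r$-th summand contributes
\[
\frac1{\sqrt{\pi(x)\pi(y)}}\sum_uK(y,u)\,|d_r(u)-1|\,K'(u,x).
\]
Here $K$ and $K'$ are products of consecutive matrices $S_i$, with $\ell-1$ factors in total. One of them has at least $h$ factors, say $K'$; the other case is symmetric. Then $K'(u,x)\le\sqrt{\pi(u)\pi(x)}+n^{-5}$. The contribution is therefore at most $v(y)/\sqrt{\pi(y)}+n^{-3}$, where $v=K(|d_r-1|\sqrt\pi)$. As $K$ is a contraction, $\sum_yv(y)^2\le\beta$. Summing over $r$ proves~\eqref{eq:psi}, with a constant that does not depend on $C_0$.

Since $\beta\le5/\ell^3$ and $C_0$ is large, \eqref{eq:psi} implies $z\ge1/2$. The quadratic form of $\Gamma$ is a variance, so it is unchanged when $\psi$ is replaced by $\psi-1$. By~\eqref{eq:cov1} and $\lambda_x\ge M\pi(x)$,
\[
\E T_{\{s\}}^2\le\frac{\|\psi-1\|_*^2}{M}+\frac{Ck^2}{M^2}.
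\]
Using $L\le k\ell^2$, we conclude that
\begin{equation}\label{eq:single}
\sum_s\E T_{\{s\}}^2\le C\ell^5k^2/M^2.
\end{equation}

\smallskip\noindent\textbf{Several centered factors.} Let $|A|=j\ge2$. The quantity $\E T_A^2$ is a quadratic form of the tensor product of the covariance matrices of the $\dot G_s$, $s\in A$. Tensor products preserve $\preceq$ on positive semidefinite matrices. We may therefore replace these covariances by the diagonal bounds in~\eqref{eq:cov2}. The resulting bounds on the variances of the entries are given by two matrices on $V\times V$:
\[
W^{(1)}(x,y)=\frac{2P(x,y)}{M\pi(y)},\qquad
W^{(2)}(x,y)=\frac1{M^2\pi(x)\pi(y)}.
\]
For $T=Z$ we need only $W^{(1)}$. For $T=R$ we need $W^{(1)}+W^{(2)}$, but $T_A$ vanishes unless $A$ consists of insertions.

Let $K_i$ be the product of the matrices $S_s$ strictly between the $i$-th position of $A$ and the cyclically next one. An empty product is the identity. Let $Q_i$ be the restriction of $K_i\circ K_i$ to $V\times V$. All coefficients are nonnegative, so
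\begin{equation}\label{eq:trace}
\E T_A^2\le e^4\sum\operatorname{tr}(W_1Q_1W_2Q_2\cdots W_jQ_j).
\end{equation}
The sum has at most $2^j$ terms. In each of them, $W_i$ is $W^{(1)}$, its transpose, or $W^{(2)}$.

We use three facts, which follow from stationarity, from $M\pi\ge L$ on $V$, and from $\|K_i\|\le1$.
\begin{itemize}
\item The row and column sums of $W^{(1)}$ are at most $2/L$. The entries of $W^{(2)}$ are at most $1/L^2$.
\item For either type, the entries of $\pi^\top W_i$ and $W_i\pi$ are at most $(2+k/L)/M$.
\item The row and column sums of $Q_i$ are at most $1$. The sum of all its entries is at most $k$, and at most $B$ if $K_i$ is a nonempty product.
\end{itemize}
For $T=R$, at most one $Q_i$ has entry sum greater than $B$. In setting~(a) this holds because $B=k$. In setting~(b) it holds because only one pair of insertions is adjacent. This is the purpose of the deletions.

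Put $\zeta=2/\ell^2$, so that $2/L\le\zeta$ and $B/L^2\le\zeta$. We claim that, for $1\le r\le j$,
\begin{equation}\label{eq:chain}
\one^\top Q_1W_2Q_2\cdots W_rQ_r\one\le k\zeta^{r-1}.
\end{equation}
Suppose that $a$ of the matrices $W_2,\dots,W_r$ have the second type. Bound each of them by $\one\one^\top/L^2$. The expression splits into $a+1$ scalar factors, each containing some $Q_i$. Each factor is at most the entry sum of that $Q_i$, times $2/L$ for every matrix of the first type in the factor. The product of these $a+1$ entry sums is at most $kB^a$. The total is thus at most $k(B/L^2)^a(2/L)^{r-1-a}$, which proves~\eqref{eq:chain}.

Let $j_0=\lceil4\log_2n\rceil$. If $j\le j_0$, then some $K_i$ has at least $\ell/j_0-1\ge h$ factors. Rotate the trace so that this is $K_j$. By~\eqref{eq:entry}, $Q_j\le4\pi\pi^\top$ entrywise. Hence each trace in~\eqref{eq:trace} is at most
\[
4\,\pi^\top W_1Q_1\cdots Q_{j-1}W_j\pi\le\frac{4k(2+k/L)^2}{M^2}\,\zeta^{j-2}.
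\]
If $j>j_0$, bound the entries of $W_1$ by $\zeta$ and apply~\eqref{eq:chain} with $r=j$. The trace is then at most $k\zeta^j$.

There are at most $(2\ell)^j$ choices of $A$ and of the types, and $2\ell\zeta\le1/2$. Therefore
\[
\sum_{|A|\ge2}\E T_A^2
\le\frac{C\ell^2k}{M^2}\Bigl(1+\frac{k^2}{L^2}\Bigr)+k2^{-j_0}
\le\frac{C\ell^2k}{M^2}+\frac{C\ell^8k^5}{M^4}+n^{-3}.
\]
Adding~\eqref{eq:single} and substituting $M=n/\ell^2$ completes the proof.
\end{proof}

\paragraph{Correctness.} It remains to pass from the cells to the trajectory.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a good prefix. Replacing the weights $w(\vec x)/Z$ by $w(\vec x)/z$ changes the law of the edited cells by at most $\E|Z/z-1|$ in $\ell_1$ norm. This bound includes the event $Z=0$. By~\eqref{eq:change} and Lemma~\ref{lem:var}, the total variation distance between the laws of the edited and unedited cells is at most
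\[
\tfrac12\E|Z/z-1|+\tfrac12\E|R/z-1|\le C\ell^8\eta.
\]
The remainders of the infinite lists are independent of the cells and are not edited. So the edited infinite lists are within the same distance of genuine i.i.d.\ lists. The same is then true of the walks of $n'+1-t$ steps that they generate from $X_t$.

Unless the algorithm fails, its edits satisfy the hypotheses of Lemma~\ref{lem:euler}. The walk then reads the edited finite lists completely before it needs an unobserved entry. These lists contain at least $n'+1-t$ entries in total. Thus the output agrees with the walk on the edited infinite lists. By Lemma~\ref{lem:pilot}, bad prefixes and failures in Line~\ref{line:cut} add at most $4n^{-2}$ to the error.

The bound for $m$ applications follows from the triangle inequality, since a randomized map cannot increase total variation distance.
\end{proof}

\section{Limits of Amplification}

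In this section we show that the rate $m\eta$ cannot be improved, and that it fails without a bound on the mixing time.

\begin{theorem}\label{thm:lower}
If $k$ exceeds an absolute constant, then for all $n\ge2$ and $m\ge1$,
\[
\eps(\cM(k,8,2);n,m)\ge c\min\{1,m\eta\}.
\]
\end{theorem}

\begin{theorem}\label{thm:slow}
Let $\cM(k)=\bigcup_\tau\cM(k,\tau)$. If $k$ exceeds an absolute constant, $n\ge k^{7/3}$, and $m\ge Cn/k^{7/6}$, then $\eps(\cM(k);n,m)\ge0.3$.
\end{theorem}

\subsection{Key Idea}

We use families of chains indexed by a table $\theta$ of bits, with one bit for each \emph{key}. A trajectory consists of a skeleton and some displayed bits. The law of the skeleton does not depend on $\theta$. The skeleton determines which steps display a bit and which key $e$ each of these steps uses, and the displayed bit is $\theta(e)$. We call this a \emph{keyed family}.

An amplifier cannot display a new key without guessing its bit. Hence it cannot safely increase any monotone function of the set of displayed keys. We look for such a function that grows steadily along a genuine trajectory and has small fluctuations. The number of keys, the analogue of the statistic in~\cite{agsv}, gives the term $k/n$. Adding a correction for imbalance removes most of its fluctuations and gives the term $k^{5/2}/n^2$.

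\subsection{Proofs of the Lower Bounds}

\paragraph{Monotone statistics.} Let $E_t$ be the set of keys displayed in the first $t$ steps of a genuine trajectory. Its law does not depend on $\theta$.

\begin{lemma}\label{lem:guess}
Suppose that an $(n,m)$-amplifier has average error $\bar\eps$ over a keyed family with uniform $\theta$. Let $f$ be an integer-valued function that is nondecreasing under inclusion, and let $Y_t=f(E_t)$. Then, for every $y$,
\begin{equation}\label{eq:guess}
3\bar\eps\ge\prob(Y_n\le y<Y_{n+m}).
\end{equation}
Consequently, for every finite set $I$ of integers,
\begin{equation}\label{eq:window}
3\bar\eps\,|I|\ge\sum_{t=n}^{n+m-1}\prob(Y_t\in I,\ Y_{t+1}>Y_t).
\end{equation}
\end{lemma}
\begin{proof}
Let $E'$ be the set of keys displayed by the output. Given the input and the output, the bits of the keys outside $E_n$ are uniform. So if $E'\not\subseteq E_n$, the output is impossible under the true chain with conditional probability at least $1/2$. Hence $\prob(E'\not\subseteq E_n)\le2\bar\eps$, and
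\[
\prob(Y_{n+m}>y)-\bar\eps\le\prob(f(E')>y)\le\prob(Y_n>y)+2\bar\eps.
\]
This is~\eqref{eq:guess}. For~\eqref{eq:window}, sum over $y\in I$, and note that distinct increases of $Y_t$ start from distinct values.
\end{proof}

\paragraph{The hard chains.} Let $q=\lfloor k/3\rfloor$, and let $\alpha=1$ or $0<\alpha\le1/2$. The states are $[q]\times\{0,1,\bot\}$, and the keys are the pairs in $[q]^2$. From $(a,b)$, the chain draws $a'$ uniformly from $[q]$. It moves to $(a',\theta(a,a'))$ with probability $\alpha$, and to $(a',\bot)$ otherwise. Any leftover states copy an existing row and are never entered. The chain starts at $(A_0,\bot)$ with $A_0$ uniform. The first coordinates $A_0,A_1,\dots$ are thus i.i.d.\ uniform.

\begin{lemma}\label{lem:class}
If $\alpha\le1/2$, the chain belongs to $\cM(k,8,2)$ for every $\theta$. If $\alpha=1$, it does so for all but a fraction $q^2e^{-q/8}$ of the tables $\theta$.
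\end{lemma}
\begin{proof}
The law after two steps does not depend on the starting state, so the mixing time is at most two. All nonzero entries in column $y$ of $P$ have the same value $p_y$, which is $\alpha/q$ or $(1-\alpha)/q$. Therefore
\[
\|S\|_F^2=\sum_{y:\,\pi(y)>0}p_y\le2\alpha+(1-\alpha)\le2.
\]
Any two rows of $P$ are within $3/4$ in total variation if $\alpha\le1/2$. For $\alpha=1$, the same holds if every two rows of $\theta$ agree in at least $q/4$ places. By Hoeffding's inequality, this fails with probability at most $q^2e^{-q/8}$.

Let $P^*$ be the time reversal of $P$. Any two rows of $PP^*$ are then also within $3/4$, so its second eigenvalue is at most $3/4$. Since $PP^*$ is similar to $SS^\top$, the second singular value of $S$ is at most $\sqrt{3/4}<7/8$.
\end{proof}

\paragraph{A statistic with small fluctuations.} For $E\subseteq[q]^2$, let $b_E(a)$ be the imbalance of $a$ in the directed graph $E$. Define
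\[
g(E)=|E|+\tfrac12\sum_a|b_E(a)|.
\]
This is an integer. Adding an edge to $E$ increases $g$ by $0$, $1$, or $2$, so $g$ is nondecreasing.

\begin{lemma}\label{lem:fluct}
For every $\alpha$, we have $\Var|E_t|\le C\alpha t$. For $\alpha=1$,
\[
\Var|E_t|\le Ct^2/q^2,\qquad \Var g(E_t)\le C(1+t^4/q^5).
\]
\end{lemma}
\begin{proof}
Step $j$ uses the pair $(A_{j-1},A_j)$. Two distinct steps use the same pair with probability $q^{-2}$, even if they are consecutive. We apply the Efron--Stein inequality, resampling $A_i$ together with the display coin of step $i$. This affects only steps $i$ and $i+1$.

Resampling lowers $|E_t|$ by at most two, and only if one of these steps displays its key. When $\alpha=1$, it lowers $t-|E_t|$ by at most two, and only if one of these steps shares its pair with another step. The first two bounds follow.

For the last bound, let $D$ be the multigraph of surplus pairs, in which a pair used $r\ge1$ times has multiplicity $r-1$. Put
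\[
U=\sum_a\min\{\operatorname{in}_D(a),\operatorname{out}_D(a)\}.
\]
Let $D'$ be $D$ with the extra edge $(A_t,A_0)$, and define $U'$ from $D'$ in the same way. Then $0\le U'-U\le2$. Together, $E_t$ and $D'$ form a closed walk of length $t+1$, so their imbalances are opposite. It follows that
\[
g(E_t)=|E_t|+|D'|-U'=t+1-U'.
\]
It therefore suffices to bound $\Var U$.

Call $(j,j',l,l')$ a \emph{meeting} if $j\ne j'$, $l\ne l'$, steps $j,j'$ use the same pair $(u,a)$, and steps $l,l'$ use the same pair $(a,v)$. Adding a step never lowers $U$. Removing a step lowers $U$ by at most two, and only if that step belongs to a meeting. So $\Var U$ is at most a constant times the expected number of meetings.

Suppose that the indices of a quadruple take $r$ distinct values, forming $s$ maximal runs of consecutive integers. There are $O(t^s)$ such quadruples, and each involves $r+s$ of the variables $A_i$. If $r=4$, a meeting forces these variables into at most three prescribed classes of equal values. If $r<4$, the two pairs coincide, so all the variables are equal; here $r\ge2$. In both cases the probability of a meeting is at most $q^{-s-1}$. The expected number of meetings is thus at most
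\[
C\sum_{s=1}^4t^sq^{-s-1}\le C(1+t^4/q^5).\qedhere
\]
\end{proof}

\paragraph{Rapidly mixing chains.} We now choose the family and the statistic according to $n$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_1=1/100$, and use the following parameters.
\begin{center}
\begin{tabular}{llll}
\toprule
Range & $\alpha$ & $Y_t$ & $\Delta$\\
\midrule
$n\le c_1q^{3/2}$ & $1$ & $g(E_t)$ & $1+n^2/q^{5/2}$\\
$c_1q^{3/2}<n\le c_1q^2$ & $1$ & $|E_t|$ & $1+n/q$\\
$n>c_1q^2$ & $c_1q^2/(2n)$ & $|E_t|$ & $q$\\
\bottomrule
\end{tabular}
\end{center}
In each range, $\alpha/\Delta\ge c\min\{1,\eta\}$. An output can always be truncated. It therefore suffices to prove a lower bound of $c\alpha m/\Delta$ for $m\le\Delta/\alpha$. For such $m$ and large $q$, we have $n+m\le3n$.

Let $n\le t<n+m$. Lemma~\ref{lem:fluct} gives $\Var Y_t\le C\Delta^2$. Also $0\le\E Y_t-\E Y_n\le2\alpha m\le2\Delta$. By Chebyshev's inequality, there is an interval $I$ of at most $C\Delta$ integers with $\prob(Y_t\in I)\ge0.9$ for each of these $t$.

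The next pair $(A_t,A_{t+1})$ belongs to $E_t$ with probability at most $\alpha t/q^2\le0.03$. In the last two ranges, $Y_t$ increases whenever this pair is new and is displayed.

In the first range, $Y_t$ increases whenever the pair is new and $b_{E_t}(A_{t+1})\le0$, because the sum of absolute imbalances then does not decrease. At most $t-|E_t|+1$ vertices have positive imbalance. So the additional condition fails with probability at most $(1+t^2/q^2)/q\le0.01$.

The display coin is independent of these events. Hence, in all three ranges,
\[
\prob(Y_t\in I,\ Y_{t+1}>Y_t)\ge\alpha/2.
\]
Now~\eqref{eq:window} gives $\bar\eps\ge c\alpha m/\Delta$. In the third range, every chain of the family lies in $\cM(k,8,2)$. In the first two ranges the bound is at least $c/q$, so the exceptional tables of Lemma~\ref{lem:class} account for at most half of it when $q$ is large.
\end{proof}

\paragraph{Slowly mixing chains.} A chain can use some of its states as a slow and accurate clock. This keeps the informative part of a long trajectory in the sparse regime.

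\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $q=\lfloor k/6\rfloor$, $N=\lceil q^{4/3}\rceil$, $\Delta=q^{1/6}$, and $T=n/N$. The chain runs in independent rounds. A round visits three layers of states, in the form
\[
a,\qquad (b,\theta(a,b)),\qquad (a',\theta'(b,a')),
\]
where $a,b,a'$ are independent and uniform in $[q]$. It then passes through $q$ delay states, leaving each with probability $p$ per step. We choose $p$ so that the mean length $3+q/p$ of a round equals $T$. Since $n\ge k^{7/3}$, we have $0<p<1$. Leftover states are treated as before, and the chain starts at the beginning of a round. This is a keyed family in $\cM(k)$, with table $(\theta,\theta')$. The length of a round has variance at most $T^2/q$.

For sets $E,E'$ of keys of the two kinds, let
\[
f(E,E')=\sum_b\max\bigl\{|\{a:(a,b)\in E\}|,\ |\{a':(b,a')\in E'\}|\bigr\}.
\]
This function is nondecreasing. Let $Y^{[j]}$ be its value after $j\le2N$ rounds. A round with two new keys increases it by one, so $\E Y^{[j+1]}-\E Y^{[j]}\ge1-2j/q^2\ge1/2$.

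Moreover, $j-Y^{[j]}$ is the sum over $b$ of the smaller of the two numbers of surplus pairs at $b$. As in Lemma~\ref{lem:fluct}, its variance is at most a constant times the expected number of meetings. Here a meeting consists of two rounds with the same $(a,b)$ and two rounds with the same $(b,a')$. A quadruple involving $s$ distinct rounds is a meeting with probability $q^{-s-1}$. Hence
\[
\Var Y^{[j]}\le C\sum_{s=2}^4j^sq^{-s-1}\le C\Delta^2.
\]

The duration of $j\le2N$ rounds has mean $jT$ and variance at most $C\Delta^2T^2$. Let $u=\lceil C_1\Delta\rceil$ for a large constant $C_1$, and suppose that $m\ge12uT$. For large $q$ we have $11u\le N$. Let $y$ be the midpoint of $\E Y^{[N+u]}$ and $\E Y^{[N+11u]}$, which differ by at least $5u$. By Chebyshev's inequality, the following events hold together with probability at least $0.9$:
\begin{itemize}
\item round $N+u$ ends after time $n$;
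\item round $N+11u$ ends by time $n+m$;
\item $Y^{[N+u]}\le y<Y^{[N+11u]}$.
\end{itemize}
On their intersection, $Y_n\le y<Y_{n+m}$. So~\eqref{eq:guess} gives $\bar\eps\ge0.3$. Finally, $12uT\le Cn/k^{7/6}$.
\end{proof}

\subsection{Comparison with Existing Approaches}

\paragraph{Learning and simulating.} For stationary chains and $n\ge k^2$, the optimal Kullback--Leibler risk of predicting the next state is $k^2/n$, up to a logarithmic factor~\cite{hjw}. By the chain rule and Pinsker's inequality, appending $m$ predicted states gives an error bound of about $k\sqrt{m/n}$. For mixing chains, Theorem~\ref{thm:upper} replaces this by $km/n$. At constant error it adds about $k$ times as many steps, and it also applies when $n$ is much smaller than $k^2$.

In that regime, rewriting the input is necessary. Take the hard chains with $\alpha=1$ and $n=o(k^2)$. The next step of a genuine trajectory displays a new key with probability $1-o(1)$. An amplifier that keeps its input as a prefix does so with probability at most $2\bar\eps$, as in Lemma~\ref{lem:guess}. Its error is therefore at least $1/3-o(1)$.

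\paragraph{Independent transitions.} If the $n$ transitions were independent samples from a law on $[k]^2$, the results of~\cite{agsv} would allow about $n/k$ more to be added, starting at $n$ of order $k$. Theorem~\ref{thm:main} measures the cost of having to link the transitions into a path. Up to powers of $\ell$, there is no cost above $k^{3/2}$. For diffuse chains with $k^{5/4}\le n\le k^{3/2}$, the cost is a factor $k^{3/2}/n$.

\section{Conclusion}

A trajectory of a rapidly mixing Markov chain can be amplified well before the chain can be learned. Up to factors polynomial in $\tau$ and $\log n$, the square-root law holds from length $k^{3/2}$ onward and fails below it. For diffuse chains, the number of steps that can be added is $\min\{n/k,\ n^2/k^{5/2}\}$ at every length, so amplification starts at $k^{5/4}$.

Three questions remain. The first is whether the rate $n^2/k^{5/2}$ is attainable for all mixing chains between lengths $k^{5/4}$ and $k^{3/2}$. The second is the exact dependence on $\tau$ and $\log n$. The third is whether $n/k^{7/6}$ is the correct rate for long trajectories when the mixing time is unrestricted.

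\end{document}
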